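# ResKVM: Locally Private Key-Value Means with Error Governed by the Dispersion of Values

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ye, Hu, Meng and Zheng introduced key-value data collection under local differential privacy (LDP). For $n$ users and $d$ keys, they bounded the error of the estimated means by $O(\sqrt{d\log(d/\beta)}/(\epsilon\sqrt n))$ with probability $1-\beta$. Later work replaced the factor $\sqrt d$ by $\sqrt s$, where $s$ bounds the number of pairs per user. We replace $\sqrt s$ by the *dispersion* $R\in[1,2\sqrt s]$, a trimmed maximum of the distance between a user's values and the means of her keys. The collector need not know $R$.

Let $\epsilon\le1$, consider the keys of frequency at least $\phi$, and put $L=\ln(d/\beta)$ and $\lambda=\sqrt s/(\phi\epsilon\sqrt n)$. If $r^2\lambda L$ is below an absolute constant and $s\ge\ln^2(nd/\beta)$, then $r$ iterations of two-bit reports with public coins achieve, on every dataset, maximum error

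$$O\Big(\frac{R\sqrt L}{\phi\epsilon\sqrt n}\Big)+L\cdot\big(O(r\lambda)\big)^r .$$

When $\phi$ and $\beta$ are small and $\beta\le1/d$, the first term is optimal up to a constant for any number of iterations. If also $d$ and $1/\phi$ are at least $s^{3r}$, the whole bound is optimal up to a constant for each fixed $r\ge2$.

## I. INTRODUCTION

Usage data often arrive as key-value (KV) pairs, and a service provider wants the mean value of every sufficiently common key. Under local differential privacy, each user randomizes her reports so that they hide both her keys and her values. In many such tasks, most values of a user are close to the means of their keys.

- **Energy monitoring.** A phone reports the power drawn by each installed app. Apps differ widely from one another, but on a given phone only a few behave atypically.
- **Configuration analysis.** A device reports its numerical settings. Each setting has a prevailing value that the collector does not know, and each owner has changed only a few.

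Ye et al. [1] formulated this problem and proposed PrivKVM, which feeds estimated means back to the users over several iterations. Their Theorem 5.3 states that the bias vanishes as the iterations continue. Their Theorem 5.4 bounds the error by $O(\sqrt{d\log(d/\beta)}/(\epsilon\sqrt n))$, and this bound does not improve with the number of iterations. Later one-iteration protocols for sparse vectors [4]–[6] give error of order $\lambda=\sqrt s/(\phi\epsilon\sqrt n)$, up to logarithmic factors, on keys of frequency at least $\phi$. All these guarantees charge a user for every pair she holds, however predictable its value is.

We show that feedback can reduce the noise as well as the bias. In our protocols, a user reports the residual between her values and the current estimates. Better estimates give shorter residuals, and shorter residuals need less noise. Our contributions, all for $\epsilon\le 1$, are as follows.

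- We design ResKVM and ResKVM⁺. Once $n$ exceeds, by logarithmic factors, the size at which the earlier bounds become nontrivial, their error falls geometrically to a limit in which the dispersion $R$ replaces $\sqrt s$. The gain can be of order $\sqrt s$.
- For small $\phi$ and small $\beta\le1/d$, we prove that this limit is optimal against fully interactive protocols, and that one iteration cannot benefit from small dispersion.
- For large sparse key spaces, we determine the optimal error for each fixed number of iterations, including its logarithmic factors. All keys in the hard distributions have nearly the same frequency, so the need for iterations comes from the values.

**TABLE I. Maximum error of the means**

| Result | Iterations | Error | Main conditions |
|---|---|---|---|
| PrivKVM [1] | several | $O(\sqrt{dL}/(\epsilon\sqrt n))$ | constant $\phi$ |
| Sparse vectors [4]–[6] | 1 | $\tilde O(\lambda)$ | |
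| Theorem 5.2 | $r$ | $O(\lambda R\sqrt{L/s})+(Cr\lambda\sqrt L)^r$ | $r^2\lambda\sqrt L\le c$ |
| Theorem 5.3 | $r$ | $O(\lambda R\sqrt{L/s})+L(Cr\lambda)^r$ | $r^2\lambda L\le c$, $s\ge\ln^2(nd/\beta)$ |
| Theorem 6.3 | any | $\Omega(\lambda R\sqrt{L/s})$ | Eq. 9 |
| Theorem 6.4 | 1 | $\Omega(\lambda\sqrt L)$ | Eq. 9 |
| Theorem 6.5 | $r\ge2$ | at least $L(c\lambda/r^4)^r$ | Eqs. 9 and 11 |

Section II discusses earlier work, and Section III defines the problem. Section IV gives our perturbation primitive, on which Section V builds the iterative protocols. Section VI proves the lower bounds, and Section VII concludes.

## II. RELATED WORK

After PrivKV [1], PCKV [2] and PrivKVM* [3] refined the sampling and perturbation of KV pairs. Zhou et al. [4] estimate the mean of $s$-sparse vectors with maximum error $O(\epsilon^{-1}\sqrt{s\log(n/\beta)\log(d/\beta)/n})$. Wang et al. [5] attain the optimal total squared error $\Theta(ds/(n\epsilon^2))$. Zhao et al. [6] obtain the same order of accuracy with constant communication and resistance to poisoning. Estimates of key means follow by dividing value sums by frequencies.

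Recentering before adding noise is a known idea. Joseph et al. [7] use it for Gaussian means under LDP, and CoinPress [8] iterates it with shrinking radii in the central model. Huang et al. [9] obtain error proportional to the diameter of a vector dataset, also under LDP. That guarantee does not yield ours. Vectors encoding different key sets can be at distance of order $\sqrt s$ even when every value equals the mean of its key.

Our primitive combines three known tools. They are the hemisphere mechanism of Duchi et al. [10] in a public-coin form, the partition of inputs into dyadic ranges used by Dong et al. [11], and soft thresholding [12].

Joseph et al. [13] separate consecutive numbers of rounds under LDP using pointer chasing. Acharya et al. [14] show that interaction helps in estimating sparse means. Our information bounds follow the approach of [10], [15], [16], and our iteration-by-iteration argument is modeled on round elimination for batched bandits [17], [18].

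## III. PRELIMINARIES AND PROBLEM DEFINITION

### A. Local Differential Privacy

A protocol has public coins and proceeds in iterations. In each iteration, all users send a message simultaneously. A message may depend on its sender's data and private coins, on the public coins, and on all messages of earlier iterations. The output is a function of the public coins and the transcript.

**Definition 1.** A protocol satisfies $\epsilon$-LDP if, for every value of the public coins, replacing the entire data of one user changes the probability of any set of transcripts by a factor of at most $e^\epsilon$.

By sequential composition, it suffices that the budgets of each user's messages sum to at most $\epsilon$. Our lower bounds use only Definition 1.

### B. Randomized Response for Vectors

All norms are Euclidean. A random vector $z$ is *$\sigma$-subgaussian* if $\mathbb E e^{\langle a,z\rangle}\le e^{\sigma^2\|a\|^2/2}$ for all $a$.

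Let user $i$ hold a vector $u_i$ with $\|u_i\|\le1$. Let $\epsilon'\le1$ and $\gamma=\tanh(\epsilon'/2)$. In *vector randomized response* (VRR), the public coins supply a fresh standard Gaussian vector $g_i$. The user sends $b_i\in\{\pm1\}$ with conditional mean $\gamma\|u_i\|\operatorname{sign}\langle g_i,u_i\rangle$. The collector computes

$$\hat u=\frac{\sqrt{\pi/2}}{\gamma n}\sum_i b_ig_i .$$

A bar denotes an average over all users.

**Lemma 3.1:** VRR satisfies $\epsilon'$-LDP, and $\hat u-\bar u$ is $\sigma'$-subgaussian with $\sigma'=6/(\epsilon'\sqrt n)$.

PROOF. The likelihood ratio of a report is at most $(1+\gamma)/(1-\gamma)=e^{\epsilon'}$. Rotational symmetry gives $\mathbb E[b_ig_i]=\gamma\sqrt{2/\pi}\,u_i$. Let $Y=b_i\langle a,g_i\rangle$, and let $Y'$ be an independent copy. By Jensen's inequality and the convexity of $\cosh$,

$$\mathbb Ee^{Y-\mathbb EY}\le\mathbb E\cosh(Y-Y')\le\mathbb E\cosh(2Y)=e^{2\|a\|^2}.$$

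The last step uses $|Y|=|\langle a,g_i\rangle|$. Independence across users gives the parameter $\sqrt{2\pi}/(\gamma\sqrt n)$, and $\gamma\ge0.46\epsilon'$. ∎

We call $(\hat u-\bar u)/\sigma'$ the *normalized noise*.

### C. Problem Definition

User $i\in[n]$ holds a key set $S_i\subseteq[d]$ with $|S_i|\le s$, and a value $v_{ik}\in[-1,1]$ for each $k\in S_i$. Taking $s=d$ imposes no restriction. The frequency $f_k$ is the fraction of users who hold key $k$, and $m_k$ is the mean of their values. For a threshold $\phi$ chosen by the collector, the error of an estimate $m^*$ is

$$\mathrm{err}=\max_{k:\,f_k\ge\phi}|m_k^*-m_k|.$$

Rarer keys may be present in any number. Throughout, $0<\epsilon\le1$, $0<\beta\le1/4$ and $1\le r,s\le d$. We write

$$L=\ln\frac d\beta,\qquad \tau=\frac{\sqrt L}{\epsilon\sqrt n},\qquad \lambda=\frac{\sqrt s}{\phi\epsilon\sqrt n}.$$

The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants.

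**Definition 2.** The *radius* of user $i$ is $\big(\sum_{k\in S_i}(v_{ik}-m_k)^2\big)^{1/2}$. The *dispersion* $R(D)$ of a dataset $D$ is the least $R\ge1$ such that at most $\tau Rn$ users have radius greater than $R$. We call these users *outliers*.

Let $V=\sum_kf_k\mathrm{Var}_k$ be the mean squared radius, where $\mathrm{Var}_k$ is the variance of the values of key $k$. The trivial bound and Markov's inequality give

$$R(D)\le2\sqrt s\qquad\text{and}\qquad R(D)\le\max\{1,(V/\tau)^{1/3}\}.\tag{1}$$

For $1\le R\le2\sqrt s$, let $\mathcal E_r(R)$ be the infimum of all $e$ for which some $r$-iteration $\epsilon$-LDP protocol has $\Pr[\mathrm{err}>e]\le\beta$ on every dataset with $R(D)\le R$.

## IV. SPP: A BUILDING BLOCK

VRR needs a bound on the norms of its inputs. A loose bound wastes accuracy, and a tight one is unknown. The *shell perturbation protocol* (SPP) lets each user choose her own scale and hides that choice in her report. Let $\mathrm{soft}_\theta(a)=\operatorname{sign}(a)\max\{|a|-\theta,0\}$, applied coordinatewise.

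**Algorithm 1: Shell Perturbation Protocol**

*Input:* vectors $y_i\in[-2,2]^d$ with at most $s$ nonzero entries, base radius $R_0\ge1$, budget $\epsilon'$, threshold $\ell$.

*Output:* an estimate $\hat y$ of $\bar y$.

1. Put $R_j=2^jR_0$ for $0\le j\le J=\lceil\log_2(2\sqrt s)\rceil$. The *shell* of user $i$ is the least $j$ with $\|y_i\|\le R_j$.
2. A user in shell $j$ forms a vector of $J+1$ blocks of length $d$. Block $j$ is $y_i/R_j$, and the others are zero. She reports it by VRR with budget $\epsilon'$.
3. From the estimated blocks $\hat u_0,\dots,\hat u_J$, the collector returns
$$\hat y=R_0\hat u_0+\sum_{j\ge1}R_j\,\mathrm{soft}_{\sigma'\ell}(\hat u_j).$$

**Lemma 4.1:** Suppose every coordinate of the normalized noise is at most $\ell$ in absolute value, and let $z$ be its block $0$. Let $B,p\ge0$ be any numbers such that all but at most $pn$ users have $\|y_i\|\le\max\{R_0,B\}$. Then for every $k$,

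$$|\hat y_k-\bar y_k|\le\sigma'R_0|z_k|+8\sigma'\ell B+2p.$$

PROOF. Shell $0$ contributes the first term. If $|\hat a-a|\le\theta$, then $|\mathrm{soft}_\theta(\hat a)-a|\le\min\{2\theta,|a|\}$.

The shells $j\ge1$ with $R_{j-1}<B$ have $\sum R_j\le4B$, so they contribute at most $8\sigma'\ell B$. The remaining shells contain at most $pn$ users in total. Their error is at most the sum of the absolute values of their true contributions, which is at most $2p$. ∎

## V. RESKVM: AN ITERATIVE SOLUTION

### A. The Residual Model

Let $m^{(t)}$ be the estimate after iteration $t$, and let $e_{t,k}=m_k-m_k^{(t)}$. If the holders of $k$ use $y_{ik}=v_{ik}-m_k^{(t-1)}$ and all other users use zero, then $\bar y_k=f_ke_{t-1,k}$. Given a frequency estimate $\hat f_{t,k}$, the collector therefore sets

$$m_k^{(t)}=\mathrm{clip}_{[-1,1]}\big(m_k^{(t-1)}+\hat y_k/\hat f_{t,k}\big).\tag{2}$$

Clipping cannot increase the error. Hence, whenever $\hat f_{t,k}\ge\phi/2$,

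$$|e_{t,k}|\le\frac2\phi\Big(|e_{t-1,k}|\,|\hat f_{t,k}-f_k|+|\hat y_k-\bar y_k|\Big).\tag{3}$$

The frequency error is multiplied by the previous error of the mean. This is why the means can become much more accurate than the frequencies.

### B. ResKVM

Put $\epsilon_t=\epsilon/(4r)$ for $t<r$, $\epsilon_r=\epsilon/4$, and $\ell=\sqrt{2\ln(12rd^2/\beta)}$. Note that $L\le\ell^2\le CL$.

**Algorithm 2: ResKVM**

*Input:* the users' KV sets and the parameters $s,\phi,\epsilon,\beta,r$.

*Output:* frequency vector $f^*$ and mean vector $m^*$.

1. Set $m^{(0)}=0$ and $T=[d]$.
2. For $t=1,\dots,r$:
   - (a) The collector announces $T$ and $m^{(t-1)}$.
   - (b) User $i$ sets $y_{ik}=v_{ik}-m_k^{(t-1)}$ for $k\in S_i\cap T$, and $y_{ik}=0$ otherwise. She reports $y_i$ by SPP with $R_0=1$ and budget $\epsilon_t$.
   - (c) If $t=1$, she also reports $\mathbf 1_{S_i}/\sqrt s$ by VRR with budget $\epsilon_1$. The collector multiplies the result by $\sqrt s$ to get $f^*$, and resets $T=\{k:f_k^*\ge3\phi/4\}$.
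   - (d) The collector applies Eq. 2 to each $k\in T$ with $\hat f_{t,k}=f_k^*$. Other estimates stay zero.
3. Return $f^*$ and $m^*=m^{(r)}$.

Each user sends $r+1$ bits in total.

### C. Privacy and Accuracy Analysis

**Theorem 5.1:** ResKVM satisfies $\epsilon$-LDP.

PROOF. In iteration $t$, a user sends at most two VRR reports, each with budget $\epsilon_t$. We have $2\sum_t\epsilon_t\le\epsilon$. ∎

**Theorem 5.2:** Suppose $r^2\lambda\sqrt L\le c$. On every dataset $D$, with probability at least $1-\beta$, ResKVM has $\max_k|f_k^*-f_k|\le Cr\tau\sqrt s$ and

$$\mathrm{err}\le C\,\frac{\tau R(D)}\phi+\big(Cr\lambda\sqrt L\big)^r .$$

PROOF. Write $R=R(D)$ and

$$\sigma_t=\frac6{\epsilon_t\sqrt n},\qquad \eta=24r\lambda,\qquad F_t=\frac{\sigma_t\ell R}\phi,\qquad F=\frac{\eta\ell R}{\sqrt s}.$$

Then $\sigma_t\sqrt s\le\eta\phi$, $\tau\le\sigma_t\ell$, and $F/r\le F_t\le F$. The hypothesis makes $r\eta\ell$ as small a constant as we wish.

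Let $\mathcal G$ be the event that every normalized noise coordinate in the execution is at most $\ell$ in absolute value. There are at most $3rd^2$ coordinates, so Lemma 3.1 gives $\Pr[\mathcal G]\ge1-\beta/2$. Assume $\mathcal G$. Then $|f_k^*-f_k|\le\eta\ell\phi\le\phi/4$. Thus $T$ contains every key with $f_k\ge\phi$, and only keys with $f_k\ge\phi/2$.

Let $E_0=1$ and $E_t=\max_{k\in T}|e_{t,k}|$. In iteration $1$, every $y_i$ has norm at most $\sqrt s$. In iteration $t\ge2$, every non-outlier has $\|y_i\|\le R+\sqrt sE_{t-1}$. Lemma 4.1 with $B=R+\sqrt sE_{t-1}$ and $p=\tau R$ gives

$$|\hat y_k-\bar y_k|\le\phi\,(8\eta\ell E_{t-1}+11F_t).$$

By Eq. 3, $E_t\le18\eta\ell E_{t-1}+22F_t$. Since $18\eta\ell\le1/(2r)$ and $F_t\le rF_r$,

$$E_r\le(18\eta\ell)^r+22F_r\Big(1+r\sum_{j\ge1}(2r)^{-j}\Big)\le(18\eta\ell)^r+44F_r .$$

Finally, $F_r\le C\tau R/\phi$. ∎

By Eq. 1, this bound is always $O(\lambda\sqrt L)$. For $s=d$ and constant $\phi$, that is the bound of [1, Theorem 5.4]. With $r=1+\lceil\frac12\log_2s\rceil$, and under the hypothesis for this $r$, the second term is absorbed and

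$$\mathrm{err}=O\Big(\frac{\tau R(D)}{\phi}\Big)=O\Big(\frac{\tau+(V\tau^2)^{1/3}}\phi\Big).$$

The number of pairs per user no longer appears in the error.

### D. ResKVM⁺: A Sharper Variant

ResKVM pays a factor $\sqrt L$ in every iteration. ResKVM⁺ pays it only twice. It keeps typical residuals in shell $0$, where the noise averages out over a user's keys. It also measures a frequency more carefully when the estimate of that key has just moved a long way.

Let $W=202$ and $K=4(W+1)C_0$, where $C_0\ge1$ is the absolute constant in Eq. 4 below. Put $a_t=(K\eta)^t$. We make two changes to Algorithm 2.

1. Iteration $t$ uses the base radius $R_0=\max\{1,a_{t-1}\sqrt s\}$.
2. For $t\ge2$, let
$$w_{t,k}=1+|m_k^{(t-1)}-m_k^{(t-2)}|/a_{t-2}.$$
User $i$ forms the vector with entries $w_{t,k}/(W\sqrt s)$ on $S_i\cap T$ and zero elsewhere. She replaces it by zero if its norm exceeds one, and reports it by VRR with budget $\epsilon_t$. The collector multiplies coordinate $k$ of the result by $W\sqrt s/w_{t,k}$ and clips it to $[f_k^*-\eta\ell\phi,\,f_k^*+\eta\ell\phi]$. This number is $\hat f_{t,k}$.

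**Theorem 5.3:** ResKVM⁺ satisfies $\epsilon$-LDP. Suppose $r^2\lambda L\le c$ and $s\ge\ln^2(nd/\beta)$. On every dataset $D$, with probability at least $1-\beta$,

$$\mathrm{err}\le C\,\frac{\tau R(D)}\phi+L\,(Cr\lambda)^r .$$

PROOF. The proof of Theorem 5.1 still applies. We keep the notation of Theorem 5.2 and its event $\mathcal G$, which still has probability at least $1-\beta/2$. Now $r\eta\ell^2$ is as small a constant as we wish. In particular, $a_t$ decreases.

In iteration $t$, let $z_t$ be the normalized noise of shell $0$ and $z_t'$ that of the frequency report. Put $\zeta_{t,k}=1+|z_{t,k}|+|z'_{t,k}|$ and $\zeta_{0,k}=w_{1,k}=1$. On $\mathcal G$ we have $\zeta_{t,k}\le3\ell$. Appendix A shows that, with probability at least $1-\beta$, the event $\mathcal G$ holds together with

$$\sum_{k\in S_i}\zeta_{t-1,k}^2\zeta_{t,k}^2\le C_0^2s\qquad\text{for all }i,t.\tag{4}$$

On this event, we prove by induction on $t\ge1$ that

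$$|e_{t,k}|\le\frac{a_t}{2C_0}\zeta_{t-1,k}\zeta_{t,k}+100F_t\qquad(k\in T).\tag{5}$$

At $t=r$ this gives the theorem. Note that Eqs. 4 and 5 imply

$$\Big(\sum_{k\in S_i\cap T}e_{t,k}^2\Big)^{1/2}\le\sqrt s\,(a_t/2+100F)\le a_t\sqrt s/2+R.\tag{6}$$

Assume Eq. 5 for all iterations before $t$. We omit the index $k$.

*Residual reports.* For $t=1$, all users are in shell $0$. For $t\ge2$, Eq. 6 shows that each non-outlier has $\|y_i\|\le\max\{a_{t-1}\sqrt s,4R\}$. In both cases, Lemma 4.1 gives

$$|\hat y-\bar y|\le\phi\,(\eta a_{t-1}\zeta_t+35F_t).$$

*Frequency reports.* The clipping interval contains $f$ and lies in $[\phi/2,\infty)$. Hence $|\hat f_t-f|\le2\eta\ell\phi$, and Eq. 3 gives

$$|e_t|\le4\eta\ell|e_{t-1}|+2\eta\zeta_ta_{t-1}+70F_t.\tag{7}$$

Call $t$ *early* if $t\le2$ or $a_{t-2}\ge F$. In an early iteration, no weighted vector is replaced by zero. Indeed $w_2\le2$, and for $t\ge3$, Eq. 6 bounds the norm of $w_t$ on $S_i\cap T$ by $\sqrt s\,(1+1+200)=W\sqrt s$. So for early $t$ we have $|\hat f_t-f|\le W\eta\phi\zeta_t/w_t$, and

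$$|e_t|\le2\eta\zeta_t\big(W|e_{t-1}|/w_t+a_{t-1}\big)+70F_t.\tag{8}$$

*Case 1: $t$ is early.* We first claim that

$$|e_{t-1}|\le a_{t-1}\zeta_{t-1}w_t+140F.$$

This is trivial for $t=1$. For $t\ge2$, iteration $t-1$ is also early, and $|e_{t-2}|\le a_{t-2}w_t+|e_{t-1}|$. Eq. 8 at $t-1$ therefore gives

$$|e_{t-1}|\le2(W+1)\eta a_{t-2}\zeta_{t-1}w_t+6W\eta\ell|e_{t-1}|+70F.$$

The claim follows because $6W\eta\ell\le1/2$ and $K\ge4(W+1)$. Substituting it into Eq. 8 yields

$$|e_t|\le2(W+1)\eta a_{t-1}\zeta_{t-1}\zeta_t+840W\eta\ell F+70F_t.$$

The first term equals the first term of Eq. 5. The second is at most $30F_t$, since $F\le rF_t$.

*Case 2: $t$ is not early.* Then $a_{t-1}<K\eta F$, so Eq. 5 at $t-1$ gives

$$4\eta\ell|e_{t-1}|\le4\eta\ell\,(9K\eta\ell^2+100)F\le30F_t.$$

Also $2\eta a_{t-1}\le a_t/(2C_0)$. Hence Eq. 7 implies Eq. 5. ∎

## VI. LOWER BOUNDS: THE LIMITS ON ACCURACY AND LATENCY

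To save latency, Ye et al. [1] let the collector run virtual iterations without the users. The bounds below allow arbitrary computation by the collector, so they limit every such strategy. In this section we assume

$$\phi\le c,\qquad\beta\le\min\{c,1/d\},\qquad\lambda\sqrt L\le c.\tag{9}$$

### A. Tools

We draw the users' KV sets independently from a finitely supported distribution $P$. We write $Ph$ for the expectation of a function $h$, and $\Pi_P$ for the law of the transcript. We fix the public coins, bound the average failure probability over a family of distributions, and then average over the coins. The next two lemmas are proved in Appendices B and C.

**Lemma 6.1:** For every $\epsilon$-LDP protocol on a finite input set, the following hold.

(a) Each transcript determines functions $h_1,\dots,h_n$ with values in $[0,1]$ such that, for all $P,P'$,
$$\mathrm{KL}(\Pi_P\|\Pi_{P'})\le3\epsilon^2\,\mathbb E_{\Pi_P}\sum_i(Ph_i-P'h_i)^2.$$

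(b) Each possible transcript $\pi$ of the first $t-1$ iterations determines a measure $\nu_\pi$, of mass at most one, on functions with values in $[0,1]$. For all $P,P'$, the KL divergence between the two conditional laws of iteration $t$ given $\pi$ is at most
$$9n\epsilon^2\int(Ph-P'h)^2\,d\nu_\pi(h).$$

**Lemma 6.2:** Suppose each key in the support of $P$ has frequency at least $2\phi$, and put $\xi=\tau/(128\phi)$. With probability at least $1-\beta/2$, every such key has sample frequency at least $\phi$ and sample mean within $\xi$ of its mean under $P$. On this event, the radius of a user with at most $s$ pairs exceeds her radius under $P$ by at most $1/2$.

We also use two standard facts. First, let $h\in[0,1]$ be a function of independent Bernoulli($p$) bits $X_k$, and let $\partial_kh=\mathbb E[h\mid X_k=1]-\mathbb E[h\mid X_k=0]$. Bessel's inequality gives

$$p(1-p)\sum_k(\partial_kh)^2\le\mathrm{Var}(h)\le1/4.\tag{10}$$

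Second, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ [19, Lemma 2.6]. Consider a random pair $P,P'$ whose means at some key differ by $2\alpha$, and whose transcripts have average divergence at most $L/4$. By Jensen's inequality and $L\le2\ln(1/\beta)$, under some distribution in the family the estimate errs by at least $\alpha$ with probability at least $\sqrt\beta/4>2\beta$. We call this the *testing bound*.

### B. The Limiting Error

**Theorem 6.3:** Assume Eq. 9, and let $1\le R\le2\sqrt s$. Every $\epsilon$-LDP protocol, with any number of iterations, has $\mathrm{err}>\tau R/(200\phi)$ with probability greater than $\beta$ on some dataset in which all radii are at most $R$ and at most $\tau Rn$ radii exceed $1$.

PROOF. Let $b=\lceil R^2/4\rceil\le\min\{s,R^2\}$ and $p=\tau R/2\le c\phi$. Under $P$, a user holds all keys of $[b]$ with probability $2\phi$, and no key otherwise. Holders of total probability $p$ are *noisy* and have independent uniform values in $\{\pm1/4\}$. The other holders have all values zero. Under $P_k$, a noisy user's value at $k$ is positive with probability $3/4$. This moves $m_k$ from $0$ to $\tau R/(32\phi)$.

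We have $P_kh-Ph=p\,\partial_kh/4$, where $\partial_k$ refers to the signs of a noisy user. By Lemma 6.1(a) and Eq. 10, the divergence averaged over $k\in[b]$ is at most

$$\frac{3n\epsilon^2p^2}{16b}\le\frac{3L}{16}.$$

The testing bound gives error at least $\tau R/(64\phi)$, relative to the population mean, with probability greater than $2\beta$.

Under each of these distributions, noisy users have radius at most $R/2$ and all others at most $1/2$. The probability of more than $2pn$ noisy users is at most $e^{-pn/3}\le\beta/2$, since $pn\ge\sqrt{nL}/2\ge L/(2c)$. By Lemma 6.2, with probability at least $1-\beta$ the sample is a dataset of the stated kind, its keys have frequency at least $\phi$, and its means are within $\xi$ of the population means.

A protocol with $\Pr[\mathrm{err}>e]\le\beta$ on all such datasets therefore satisfies $e+\xi\ge\tau R/(64\phi)$. Hence $e\ge\tau R/(128\phi)$. ∎

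In particular, $\mathcal E_r(R)\ge\tau R/(128\phi)\ge\xi$ for every $r$.

The theorem also applies to each dataset $D$ separately. If $R(D)>1$, at least $\tau R(D)n$ of its users have radius at least $R(D)$. So the $j$-th largest radius of the hard dataset for $R=R(D)$ is at most the larger of $1$ and the $j$-th largest radius of $D$. A protocol that is given this whole list of bounds still cannot guarantee error $o(\tau R(D)/\phi)$.

### C. One Iteration

**Theorem 6.4:** Under Eq. 9, $\mathcal E_1(1)\ge\lambda\sqrt L/384$.

PROOF. Draw $\omega\in\{\pm1\}^s$ and $k\in[s]$ uniformly. Under $P$, a user is active with probability $4\phi$ and otherwise holds nothing. An active user holds each key $j\in[s]$ independently with probability $1/2$, with value $\omega_j/4$. Under $P'$, each holder of $k$ negates its value with probability $\alpha=\lambda\sqrt L/24$. The two means of $k$ differ by $\alpha/2$, and all radii under $P$ and $P'$ are at most $1/2$.

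For an active user, let $\partial_k^\pm h$ be the expectation of $h$ when $k$ has value $\pm1/4$, minus its expectation when $k$ is absent. These two quantities do not depend on $\omega_k$. Eq. 10 gives $\mathbb E_{\omega,k}(\partial_k^{\omega_k}h)^2\le1/s$. By symmetry, the same holds with $-\omega_k$.

Now $|Ph-P'h|=2\phi\alpha|\partial_k^+h-\partial_k^-h|$. In the first iteration, the measure in Lemma 6.1(b) does not depend on $(\omega,k)$. The average divergence is therefore at most

$$9n\epsilon^2\cdot4\phi^2\alpha^2\cdot\frac4s=\frac L4.$$

The testing bound and Lemma 6.2 give $\mathcal E_1(1)+\xi\ge\alpha/4$. Since $\xi\le\lambda\sqrt L/128$, the result follows. ∎

### D. Several Iterations

**Theorem 6.5:** Let $r\ge2$. Assume Eq. 9 and

$$s\ge\ln^2(nd/\beta),\qquad d\ge s^{3r},\qquad\phi\le s^{-3r}.\tag{11}$$

Then $\mathcal E_r(1)\ge L\,(c\lambda/r^4)^r$.

In the construction, a user at scale $j$ gives the same value $x_j$ to many keys. For almost all of them, $x_j$ is exactly the mean. She can find the exceptions only after the collector has resolved scale $j-1$, so the scales must be resolved one at a time.

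PROOF. Put

$$p=L^{-1/2},\qquad M=\lfloor s/(6p)\rfloor,\qquad\delta=\frac\lambda{2000r^4},\qquad\Delta=\delta\sqrt L,$$

$$x_1=\frac1{\sqrt{8r}},\qquad x_{j+1}=\frac{\delta}{1+\delta}\,x_j .$$

Our assumptions give $p\le1/3$, $\Delta\le1/2$, $r\le L$, $s/12\le Mp\le s/6$ and $M\le s^{5/4}$. We extend the protocol to sets of more than $s$ pairs by treating them as empty. This preserves privacy.

*Step 1: the distributions.* We use $M^{2r-1}\le s^{3r}/4$ keys. For $1\le j\le r$, partition them into *$j$-blocks* of size $M^{2j-1}$. Give each key an independent *level*, equal to $j$ with probability $M^{-2j}$ for $1\le j<r$, and to $0$ otherwise. In a $j$-block, the expected number of keys of level $j-1$ lies in $[M/2,M]$, and the expected number of level $j$ is at most $1/M$.

Given the levels, a user has one of the following mutually exclusive roles.

- For each key, with probability $2\phi$ she is a *single* who holds only that key. Its value is $x_1$ if the key has level $0$, and zero otherwise.
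- For each $j$ and each $j$-block, with probability $2\phi\Delta$ she is a *member* of that block. She holds each of its keys of level $j-1$ or $j$ independently with probability $p$, always with value $x_j$.
- With the remaining probability she holds nothing.

There are at most $2M^{2r-2}$ blocks, so the probabilities of the first two roles sum to at most one. A key of level $0$ has mean $x_1$. A key of level $j\ge1$ has mean

$$\frac{\delta(x_j+x_{j+1})}{1+2\delta}=x_{j+1}.$$

Choose a key $\kappa$ uniformly, and let $Z$ consist of $\kappa$ and the levels of all other keys. We vary the *state* of $\kappa$. It may be one of the levels $0,\dots,r-1$, or one of three further states in which its singles have value zero:

- In state $\circ$, no member holds $\kappa$.
- In state $+$, all members of its $(r-1)$-block hold it, and no other members do.
- In state $-$, all members of its $(r-1)$-block and of its $r$-block hold it, and no other members do.

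Members of a $j$-block always use the value $x_j$. Let $\mathbb P_a$ be the joint law of $Z$ and the transcript in state $a$. The law of $Z$ is the same in all states. The means of $\kappa$ in the last two states satisfy

$$m_+=\frac{\Delta x_{r-1}}{1+\Delta},\qquad m_+-m_-=\frac{\Delta(m_+-x_r)}{1+2\Delta}\ge\frac{\Delta^2x_{r-1}}6,\tag{12}$$

where we used $x_r\le\delta x_{r-1}\le\Delta x_{r-1}/3$.

*Step 2: a typical key receives little attention.* For a member of the $j$-block of $\kappa$, let $\partial^jh$ be the expectation of $h$ when she is made to hold $\langle\kappa,x_j\rangle$, minus its expectation when she is made not to hold $\kappa$. With $\pi$ the transcript before iteration $t$, put

$$I_{t,j}=\int(\partial^jh)^2\,d\nu_\pi(h).$$

This is the same function of $(Z,\pi)$ in every state.

Fix all levels and $\pi$, and sum $I_{t,j}$ over the choices of $\kappa$ that have level $j-1$ in one $j$-block. By Eq. 10, the sum is at most $3/(8p)$. The law $\mathbb P_{j-1}$ arises by drawing all levels and an independent uniform $\kappa$, and conditioning on $\kappa$ having level $j-1$. Given the levels, the transcript does not depend on $\kappa$. Hence

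$$\mathbb E_{j-1}I_{t,j}\le\frac{3/(8p)}{M/2}\le\frac9s,\qquad\text{so}\qquad\mathbb P_{j-1}\Big[I_{t,j}>\frac{144r^2}s\Big]\le\frac1{16r^2}.\tag{13}$$

*Step 3: stopping.* For the analysis, stop the protocol just before iteration $t$ if $I_{t,j}>144r^2/s$ for some $j\ge t$.

Consider two states whose singles have the same value. Suppose that they differ only in a $j$-block and a $j'$-block with $j,j'\ge t$, and that their probabilities of holding $\kappa$ there differ by at most $q$. Their user distributions satisfy

$$|Ph-P'h|\le2\phi\Delta q\,(|\partial^jh|+|\partial^{j'}h|).$$

If iteration $t$ is executed, Lemma 6.1(b) bounds its conditional divergence by

$$9n\epsilon^2(2\phi\Delta q)^2\cdot4\cdot\frac{144r^2}s=\Big(\frac{144r\Delta q}\lambda\Big)^2\le\frac{q^2L}{128r^6}.\tag{14}$$

Fix $t\le j\le r$, and consider the event that the protocol stops just before iteration $t$ with $I_{t,j}>144r^2/s$. If $t=1$, this event depends only on $Z$, so it has the same probability under $\mathbb P_\circ$ and $\mathbb P_{j-1}$.

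If $t\ge2$, states $\circ$ and $j-1$ differ only in the $(j-1)$-block and the $j$-block of $\kappa$. Eq. 14 then applies with $q=p$ to every iteration before $t$. By the chain rule and Pinsker's inequality, the two laws of $Z$ and the stopped transcript before iteration $t$ are within total variation distance $1/(16r^2)$.

In either case, Eq. 13 shows that the event has $\mathbb P_\circ$-probability at most $1/(8r^2)$. Summing over $t$ and $j$, the protocol is stopped with $\mathbb P_\circ$-probability at most $1/8$.

*Step 4: the last iteration.* Call $Z$ *regular* if, apart from $\kappa$, every $j$-block has at most $2M$ keys of level $j-1$ and fewer than $2r$ keys of level $j$. Chernoff and union bounds show that $Z$ is irregular with probability at most

$$2M^{2r-2}\big(e^{-M/3}+M^{-2r}\big)\le de^{-M/3}+2M^{-2}\le\frac18,$$

since $M\ge s/4\ge L^2/4$.

Let $\mathbb H$ be the law of $Z$ and the stopped transcript when iterations $1,\dots,r-1$ follow their conditional laws in state $\circ$, and iteration $r$ follows its conditional law in state $+$. Under $\mathbb H$, with probability at least $3/4$, $Z$ is regular and the protocol is never stopped.

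States $\circ$, $+$ and $-$ differ only in the $(r-1)$-block and the $r$-block. States $+$ and $-$ differ only in the $r$-block. So Eq. 14 with $q=1$ applies in every iteration. For the stopped laws, it gives $\mathrm{KL}(\mathbb H\|\mathbb P_\pm)\le L/128$.

Split the event of probability $3/4$ according to whether $m_\kappa^*\ge(m_++m_-)/2$. One part, $\mathcal A$, has $\mathbb H(\mathcal A)\ge3/8$. On $\mathcal A$, the estimate errs by at least $(m_+-m_-)/2$ in one state $a\in\{+,-\}$. By data processing,

$$\frac L{128}\ge\mathbb H(\mathcal A)\ln\frac1{\mathbb P_a(\mathcal A)}-\ln2,\qquad\text{so}\qquad\mathbb P_a(\mathcal A)\ge\frac{\beta^{1/24}}7>4\beta.$$

Average over the two states and the public coins. We obtain a regular $Z$ and a state in which this error occurs with probability greater than $2\beta$.

*Step 5: passing to datasets.* Fix this distribution. A member of a $j$-block has deviation zero on keys of level $j-1$, and at most $x_1$ on each of at most $2r$ other keys. Singles deviate by at most $x_1$. So all radii under the distribution are at most $1/2$.

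A member holds at most $p(2M+2r)+1\le s/2$ keys in expectation. Hence some user holds more than $s$ keys with probability at most $ne^{-s/6}\le\beta/2$. By Lemma 6.2, with probability at least $1-\beta$ the sample is a valid dataset of dispersion $1$, in which $f_\kappa\ge\phi$ and $m_\kappa$ is within $\xi$ of its population value. Eq. 12 now gives

$$\mathcal E_r(1)+\xi\ge\frac{L\delta^2x_{r-1}}{12}\ge\frac{L}{3\sqrt{8r}}\Big(\frac\delta2\Big)^r.$$

Since $\mathcal E_r(1)\ge\xi$, the theorem follows. ∎

### E. Matching the Bounds

**Theorem 6.6:** Assume Eq. 9, and let $1\le R\le2\sqrt s$.

(a) $\mathcal E_1(R)=\Theta(\lambda\sqrt L)$.

(b) If $r_0=1+\lceil\frac12\log_2s\rceil$ satisfies $r_0^2\lambda\sqrt L\le c$, then $\mathcal E_r(R)=\Theta(\tau R/\phi)$ for all $r\ge r_0$, with absolute constants.

(c) If $r\ge2$, $r^2\lambda L\le c$ and Eq. 11 holds, then, with constants depending only on $r$,

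$$\mathcal E_r(R)=\Theta\left(\frac{R\sqrt{\ln(d/\beta)}}{\phi\epsilon\sqrt n}+\ln\frac d\beta\cdot\Big(\frac{\sqrt s}{\phi\epsilon\sqrt n}\Big)^r\right).$$

PROOF. The upper bounds are Theorems 5.2 and 5.3. The lower bounds are Theorems 6.3–6.5, since $\mathcal E_r(R)\ge\mathcal E_r(1)$. ∎

For example, fix $h\ge2$ and let $s$ grow. Take $\epsilon=1$ and $d=1/\phi=1/\beta=s^{3h}$, and choose $n$ so that $\lambda=\Theta(s^{-1/(2h-2)})$. Then $\mathcal E_r(1)$ equals $\lambda^r$ up to logarithmic factors for $r=1,\dots,h$. Each of these iterations gains a polynomial factor, and later ones gain at most a logarithmic factor.

## VII. CONCLUSION

Reporting residuals makes the error of locally private key-value means converge geometrically to a limit set by the dispersion of the values. Under Eq. 9, that limit is optimal. In large sparse key spaces, under the conditions of Theorem 6.6(c), so is the speed of convergence.

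We have not determined the best convergence rate for $r\ge2$ when Eq. 11 fails, and fewer iterations may suffice there. Budgets $\epsilon>1$, radii below one, and matching lower bounds for constant $\beta$ are also left open. The results are theoretical, and their constants have not been optimized.

## APPENDIX

### A. Proof of Eq. 4

We use the following consequence of [20, Theorem 2.1]. If $z$ is $1$-subgaussian and $b_k\ge0$, then with probability at least $1-e^{-x}$,

$$\sum_kb_kz_k^2\le\sum_kb_k+2\Big(x\sum_kb_k^2\Big)^{1/2}+2x\max_kb_k\le2\sum_kb_k+3x\max_kb_k.$$

Given the earlier iterations, $z_t$ and $z_t'$ are $1$-subgaussian. Also $\zeta_{t,k}^2\le3(1+z_{t,k}^2+z_{t,k}'^2)$. So for weights determined by the earlier iterations, with probability at least $1-2e^{-x}$,

$$\sum_kb_k\zeta_{t,k}^2\le15\sum_kb_k+18x\max_kb_k.$$

Take $x=\ln(8nr/\beta)$. For each $i$ and $t$, apply this bound on $S_i$ twice, with $b_k=1$ and with $b_k=\zeta_{t-1,k}^2$. The total failure probability is at most $\beta/2$. When all these bounds and $\mathcal G$ hold,

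$$\sum_{k\in S_i}\zeta_{t-1,k}^2\zeta_{t,k}^2\le15(15s+18x)+162x\ell^2.$$

Both $x$ and $\ell^2$ are $O(\ln(nd/\beta))=O(\sqrt s)$. The right side is therefore at most $C_0^2s$ for an absolute constant $C_0$ that does not depend on $K$. ∎

### B. Proof of Lemma 6.1

We write the proof for discrete messages. In general, sums are replaced by integrals of densities.

Given inputs $X_1,\dots,X_n$, the probability of a complete or partial transcript factors as $\prod_ig_i(X_i)$, where $g_i$ is the probability of user $i$'s own messages. Privacy gives $\max g_i\le e^\epsilon\min g_i$ for every possible transcript. Put $\gamma=e^\epsilon-1\le(e-1)\epsilon$.

(a) Write $g_i=(\min g_i)(1+\gamma h_i)$ with $h_i\in[0,1]$. The ratio $Q_i=P'g_i/Pg_i$ is the likelihood ratio for changing the distribution of user $i$ alone, so $\mathbb E_{\Pi_P}Q_i=1$. Using $-\ln Q\le1-Q+(Q-1)^2/Q$,

$$\mathrm{KL}(\Pi_P\|\Pi_{P'})=\sum_i\mathbb E[-\ln Q_i]\le\sum_i\mathbb E\frac{(P'g_i-Pg_i)^2}{Pg_i\cdot P'g_i}\le\gamma^2\,\mathbb E\sum_i(Ph_i-P'h_i)^2.$$

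Finally, $\gamma^2\le3\epsilon^2$.

(b) Given $\pi$, the users' next messages are independent, so their divergences add. Fix a user and scale her factor $g$ so that $\min g=1$. Let $g_y$ be her factor, with the same scaling, after the next message $y$. Then $\sum_yg_y=g$. Write $g_y=\nu_y(1+\gamma h_y)$ with $\nu_y=\min g_y$ and $h_y\in[0,1]$. We have $\sum_y\nu_y\le1$.

Put $a_y=Pg_y$, $b_y=P'g_y$, $A=Pg$ and $B=P'g$, so that $A,B\in[1,e]$. The two conditional laws are $a/A$ and $b/B$. Their KL divergence is at most their $\chi^2$ divergence, which equals

$$\frac{B^2}{A^2}\mathrm{Var}_{b/B}\Big(\frac{a_y}{b_y}\Big)\le\frac B{A^2}\sum_y\frac{(a_y-b_y)^2}{b_y}\le e\gamma^2\sum_y\nu_y(Ph_y-P'h_y)^2.$$

Here $e\gamma^2\le9\epsilon^2$. Let $\nu_\pi$ be the average over users of the measures that put mass $\nu_y$ on $h_y$. ∎

### C. Proof of Lemma 6.2

Eq. 9 gives $n\phi\ge L/c^2$. By Chernoff's bound, some key in the support has fewer than $n\phi$ holders with probability at most $de^{-n\phi/4}\le\beta/4$.

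Given the holders of a key, their values at that key are independent and have the population mean as their expectation. By Hoeffding's inequality, except with probability $\beta/4$, every key with at least $n\phi$ holders has sampling error at most

$$\sqrt{\frac{2\ln(8d/\beta)}{n\phi}}\le2\sqrt\phi\cdot\frac\tau\phi\le\xi.$$

A radius then changes by at most $\sqrt s\,\xi=\lambda\sqrt L/128\le1/2$. ∎
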